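# On the Speed of Minimum Trace Factor Analysis

Claude

*Autonomous unpublished manuscript*

### Two Movements in Three-Halves Time

**Abstract.** Li and Shkolnik proposed relaxed Minimum Trace Factor Analysis as a convex remedy for the "curse of ill-conditioning" in heteroskedastic PCA, with an alternating algorithm and an $O(1/k)$ guarantee. We determine how far that guarantee can be improved. Let $K$ be the norm of the off-diagonal part of the $p\times p$ input, divided by the penalty $\tau$. The worst-case number of iterations for relative accuracy $\varepsilon$ has exact order $K\sqrt{\min(K,p)}\,\log(1/\varepsilon)$. The same sharp rate follows for Higham's nearest correlation matrix algorithm. For factor models with coherence $\mu$, top eigenvalue $\lambda_1$ and fixed rank at least three, the curse survives as a worst-case running time of order $\mu^{3/2}\lambda_1/\tau$, even without noise. Our example also settles a question left open by Li and Shkolnik: a positive semi-definite constraint moves the condition number at which HeteroPCA breaks down from order $\mu^{-1}$ to order $\mu^{-3/2}$, and no further.

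## 1 Introduction

Minimum trace factor analysis (MTFA) goes back to Ledermann (1940). It splits a covariance matrix into a diagonal part and a positive semi-definite part of least trace. Li and Shkolnik (2024) relaxed the exact split. For a symmetric $p\times p$ input $\Sigma$ and $\tau>0$, their program is

$$
\text{minimize}\quad F(\mathscr L,\mathscr D)=\tau\operatorname{tr}\mathscr L+\tfrac12\|\Sigma-\mathscr L-\mathscr D\|_F^2
\qquad\text{s.t.}\quad \mathscr L\succeq0,\quad \mathscr D\text{ diagonal}.
\tag{1}
$$

We write $\mathrm P_{\rm diag}$ and $\mathrm P^\perp_{\rm diag}$ for the diagonal and off-diagonal parts of a matrix, and $S=S_+-S_-$ for the spectral split of a symmetric matrix into positive semi-definite parts. Unmarked norms are spectral or Euclidean. With $A=\mathrm P^\perp_{\rm diag}(\Sigma)$, alternating minimization of (1) reads

$$
G^{(k)}=A+\mathrm P_{\rm diag}(L^{(k)}),\qquad L^{(k+1)}=(G^{(k)}-\tau I)_+ .
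\tag{2}
$$

Unless stated otherwise, all iterations start from the deleted diagonal, $L^{(0)}=0$.

**Proposition 1** (Li and Shkolnik, 2024, Lemma 7, Theorems 21 and 24). Problem (1) has a unique minimizer $(\hat L,\hat D)$, and $\hat L$ is the unique fixed point of (2). From any positive semi-definite start, $L^{(k)}\to\hat L$ and the objective gap is $O(1/k)$.

Two non-convex methods differ from (2) only in the second step. *HeteroPCA* takes a best rank-$r$ approximation of $G^{(k)}$. *HeteroPCA+*, Algorithm 3 of Li and Shkolnik, takes a best positive semi-definite approximation of rank at most $r$.

All three methods are designed for the model

$$
\Sigma=L+D+W,
\tag{3}
$$

where $D$ is diagonal, $W$ is symmetric noise, and $L\succeq0$ has nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ with orthonormal eigenvectors $U\in\mathbb R^{p\times r}$. The coherence, condition number and noise level are

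$$
\mu=\max_i\|U^\top e_i\|^2,\qquad \kappa=\lambda_1/\lambda_r,\qquad \omega=\|\mathrm P^\perp_{\rm diag}(W)\|.
$$

The running subspace estimate $U^{(k)}$ consists of the eigenvectors for the $r$ largest eigenvalues of $G^{(k)}$ (largest in modulus for HeteroPCA).

**Proposition 2** (Zhang, Cai and Wu, 2022, Theorem 3). If $\kappa\mu$ is below a universal constant, then HeteroPCA, run long enough, estimates $U$ with $\sin\Theta$ error $O(\omega/\lambda_r)$.

Zhou and Chen (2025) observed numerically that HeteroPCA breaks down for large $\kappa$, and named this the curse of ill-conditioning. The error bound of Li and Shkolnik for the *minimizer* of (1) is free of $\kappa$. Two questions remain. How long does (2) take to reach that minimizer? And does the curse affect HeteroPCA+, a possibility they raise but leave open in their Section 5.2?

### 1.1 Motivating example

Let $m$ be even. Divide $p=2m+1$ coordinates into $\{0\}$ and two sets $J,J'$ of size $m$. Let $s$ be a balanced $\pm1$ vector supported on $J$. Let $y$ and $z$ be the indicators of $\{0\}\cup J$ and $J'$. For $0<\lambda\le\sqrt m/10$, take $W=0$ and

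$$
L=(m-1)ss^\top+yy^\top+\frac{\lambda}{m}zz^\top .
\tag{4}
$$

The eigenvalues are $m(m-1)$, $m+1$ and $\lambda$. The coherence $\mu=\frac1m+\frac1{m+1}$ is close to its least possible value $3/p$.

Put $v=\mathbf 1_J/\sqrt m$. On the plane spanned by $e_0$ and $v$, deleting the diagonal and then taking the positive part gives

$$
\begin{pmatrix}1&\sqrt m\\ \sqrt m&m\end{pmatrix}
\longrightarrow
\begin{pmatrix}0&\sqrt m\\ \sqrt m&0\end{pmatrix}
\longrightarrow
\frac{\sqrt m}{2}\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$

The deleted diagonal of the first factor has cancelled the second factor along $v$. As a result, $L_{00}=1$ is imputed as $\sqrt m/2\asymp\mu^{3/2}\lambda_1$. This excess looks like a new factor, and it is stronger than the true third one. HeteroPCA+ keeps it forever, and (2) removes at most $\tau$ of it per step.

### 1.2 Contributions

- **Exact worst-case complexity.** We replace the $O(1/k)$ guarantee by a global linear rate that is sharp in the penalty, the dimension and the accuracy (Theorems 3 and 4).
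- **Sharp thresholds for the curse.** Up to universal constants, HeteroPCA tolerates $\kappa\le\mu^{-1}$, HeteroPCA+ tolerates $\kappa\le\mu^{-3/2}$, and neither tolerates more (Proposition 7, Theorem 8, Corollary 11).
- **The curse as running time.** Iteration (2) can miss a factor completely for order $\mu^{3/2}\lambda_1/\tau$ steps. This is sharp for fixed rank, and the lower bound covers other spectral penalties (Theorems 10 and 13).
- **The reach of warm starts.** Decreasing thresholds give logarithmic cost on incoherent inputs (Theorem 14). On general inputs, no choice of thresholds improves the dimension-free exponent $3/2$ (Theorem 4(b)).

## 2 The Alternating Algorithm and its Worst Case

This section makes no assumption on $\Sigma$. Define

$$
K=\|A\|/\tau,\qquad T=K\sqrt{\min(K,p)}.
$$

If $K\le1$, then $\hat L=0$ and there is nothing to compute.

**Theorem 3** (Global linear rate). *For every input with $K\ge1$ and every $k\ge0$, iteration (2) satisfies*

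$$
\|L^{(k)}-\hat L\|_F\le e^{-k/(12T)}\|\hat L\|_F .
$$

**Theorem 4** (Matching lower bound). *For every $p\ge3$ and $K\ge4$, there are a $p\times p$ correlation matrix $\Sigma$ and a penalty $\tau=\|A\|/K$ with the following properties.*

*(a) For every $k\ge0$, iteration (2) satisfies*

$$
\|L^{(k)}-\hat L\|_F\ge\tfrac1{28}\,e^{-63(k+K)/T}\|\hat L\|_F .
$$

*(b) Every sequence with $L^{(0)}=0$ and $0\preceq L^{(k+1)}\preceq (G^{(k)})_+$ satisfies*

$$
\|L^{(k)}-\hat L\|_F\ge\tfrac14\|\hat L\|_F\qquad\text{for all }k\le\min(K,p)^{3/2}/2400 .
$$

Since $K\le T$, the worst-case number of iterations for relative accuracy $\varepsilon$ is

$$
\Theta\!\left(\min\{K^{3/2},K\sqrt p\}\,\log\frac1\varepsilon\right)
$$

for all $\varepsilon$ below a universal constant. Part (b) allows any nonnegative thresholds and any rank truncations, even if they are chosen with knowledge of $\hat L$.

The proofs are in Appendix A.2. One step contracts by a factor governed by $\tau$ divided by the size of the iterates. That size can exceed $\|A\|$ by a factor of order $\sqrt{\min(K,p)}$, and by no more. The extremal input is a severe Heywood case (a negative fitted noise variance), in which $\hat L$ is a multiple of the Laplacian of a star.

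**Remark 5.** The function $\mathscr D\mapsto\min_{\mathscr L}F(\mathscr L,\mathscr D)$ is a Moreau envelope, so its gradient is 1-Lipschitz. Hence the objective gap after $k+1$ steps is at most $\frac12e^{-k/(6T)}\|\hat L\|_F^2$.

## 3 Guarantees and Lower Bounds for Factor Models

We return to model (3). The upper bounds use the following condition. The proofs are in Appendix A.3.

**Assumption 6.** The coherence satisfies $\mu\le1/256$.

### 3.1 HeteroPCA with and without the constraint

The condition in Proposition 2 cannot be weakened for HeteroPCA, however small the coherence.

**Proposition 7.** Let $m\ge2$, $\mu=4/(m+4)$ and $\kappa\ge4/\mu$. There is a noiseless rank-two model in dimension $2m+1$, with these parameters, on which HeteroPCA has $\|\sin\Theta(U^{(k)},U)\|=1$ for every $k$.

The positive semi-definite constraint gains a factor $\mu^{-1/2}$ at every rank.

**Theorem 8** ($\sin\Theta$ theorem for HeteroPCA+). *Under Assumption 6, suppose $\kappa\le\mu^{-3/2}/64$ and $\omega\le\lambda_r/48$. Then HeteroPCA+ satisfies*

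$$
\|\sin\Theta(U^{(k)},U)\|\le\frac{4\omega}{\lambda_r}+2^{-k}\qquad(k\ge1).
$$

### 3.2 A lower bound for spectral shrinkage

The next result treats convex and non-convex methods together.

**Definition 9.** Step $k$ has *shrinkage at most $\tau_k\ge0$* if the following holds whenever the $r$th eigenvalue of $G^{(k)}$ exceeds the next one. The update is $L^{(k+1)}=f_k(G^{(k)})$ for a scalar function with $0\le f_k(t)\le t_+$, and $f_k(t)\ge t-\tau_k$ at the $r$ largest eigenvalues. The function may depend on $k$ and on the data.

HeteroPCA+ has shrinkage $0$, and (2) has shrinkage at most $\tau$. The latter also holds for the positive semi-definite versions of hard thresholding and of the truncated nuclear norm at level $\tau$.

**Theorem 10.** *Let $m\ge1000$ be even, $\mu=\frac1m+\frac1{m+1}$ and $\kappa\ge30\mu^{-3/2}$. Take the noiseless rank-three model (4) with $\lambda=m(m-1)/\kappa$ and any diagonal $D$. If step $j$ has shrinkage at most $\tau_j$ for each $j$, then*

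$$
\|\sin\Theta(U^{(k)},U)\|=1\qquad\text{for every }k\ge1\text{ with }\quad\sum_{j<k}\tau_j\le\frac{\mu^{3/2}\lambda_1}{15}.
$$

**Corollary 11.** On this input:

1. HeteroPCA+ has $\sin\Theta$ error $1$ for every $k\ge1$. The exponent in Theorem 8 is therefore optimal.
2. Iteration (2) has $\sin\Theta$ error $1$ for $1\le k\le\mu^{3/2}\lambda_1/(15\tau)$. Running HeteroPCA+ first does not shorten this period.

Li and Shkolnik use $\tau=\lambda_r/16$ in their experiments. At that penalty the minimizer has error at most $1/8$ by Theorem 13, while the iterates have error $1$ for $\lfloor\mu^{3/2}\kappa\rfloor$ steps. This number is unbounded in a fixed dimension.

**Remark 12.** The classical start by squared multiple correlations imputes $\Sigma_{ii}-1/(\Sigma^{-1})_{ii}$. For $D=\sigma^2I$, these values are constant on each of our three groups and vanish as $\sigma\to\infty$. The first step of the proof has slack, so Theorem 10 also holds for that start when $\sigma$ is large.

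### 3.3 Relaxed MTFA

**Theorem 13.** *Under Assumption 6, let $\tau\ge2\omega$. The $r$ leading eigenvectors $\hat U$ of $\Sigma-\hat D$ satisfy $\|\sin\Theta(\hat U,U)\|\le2\tau/\lambda_r$. For a universal constant $C_0$ and any $\varepsilon\in(0,1)$, iteration (2) has $\|L^{(k)}-\hat L\|_F\le\varepsilon\tau$ once*

$$
k\ge C_0\left[\sqrt r\left(1+\frac{\mu^{3/2}\lambda_1}{\tau}\right)+\log\frac1\varepsilon\right].
$$

For $\tau\le\lambda_r/16$, the example has $\|L^{(k)}-\hat L\|_F>\tau$ throughout the period in Corollary 11. Thus the term $\mu^{3/2}\lambda_1/\tau$ cannot be improved. We do not know whether the factor $\sqrt r$ is needed.

## 4 Proposed Algorithm

By Theorem 10, a fast method of this type must shrink heavily at some point. Li and Shkolnik suggest lowering the penalty gradually, and the following schedule makes that suggestion quantitative.

> **Algorithm 1** (Relaxed MTFA with decreasing thresholds).
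> Given $\Sigma$ and $\tau$ with $K>1$, set $k_1=\lceil\log_2K\rceil$ and $L^{(0)}=0$. For $k=0,1,\dots$:
>
> 1. Set $\tau_k=\tau+2^{-k}\|A\|$ if $k<k_1$, and $\tau_k=\tau$ otherwise.
> 2. Set $L^{(k+1)}=(A+\mathrm P_{\rm diag}(L^{(k)})-\tau_kI)_+$.

**Theorem 14.** *Under Assumption 6, with $\tau\ge2\omega$, Algorithm 1 satisfies*

$$
\|L^{(k_1+j)}-\hat L\|_F\le12\sqrt r\,\tau\,(31/32)^j\qquad(j\ge0).
$$

The schedule does not use $r$, $\mu$ or $\kappa$. Theorem 4(b) shows that no such guarantee is possible for arbitrary inputs.

## 5 Connections to Literature

### 5.1 The nearest correlation matrix

Higham (2002) computes the correlation matrix $\hat X$ nearest to a symmetric matrix $\Gamma$ by alternating projections with Dykstra's correction. For $\Gamma$ with unit diagonal, the method is

$$
R_1=\Gamma,\qquad X_k=(R_k)_+,\qquad R_{k+1}=R_k+I-\mathrm P_{\rm diag}(X_k).
$$

Malick (2004) identified it as a dual gradient method. After a change of sign it is iteration (2).

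**Corollary 15.** Let $K=\|\Gamma-I\|\ge1$. Then $\|X_{k+1}-\hat X\|_F\le K\sqrt p\,e^{-k/(12T)}$. For every $p\ge3$ and $K\ge4$, some such $\Gamma$ has $\liminf_k\|X_k-\hat X\|_F^{1/k}\ge e^{-63/T}$.

Linear convergence with a rate depending on the instance is known for methods of this kind. Qi and Sun (2006) proved that the generalized dual Hessians at the solution are positive definite. Necoara and Fercoq (2022) obtained dual quadratic growth and linear rates under Slater's condition; see also Wang and Pong (2024). Bauschke et al. (2020) showed that Dykstra's method can stall for a line and a square. What Corollary 15 adds is the exact order of the worst-case rate in $K$ and $p$.

### 5.2 Methods for heteroskedastic noise

*HeteroPCA.* The local recursion in our proof of Theorem 8 is that of Zhang, Cai and Wu (2022). The gain comes from a new estimate for the first step, which needs no eigengap. Their Proposition 3 gives a lower bound for large $\kappa\mu$ over a class containing fully coherent, unidentifiable matrices. Our examples are incoherent and noiseless, so the failure lies with the algorithm. Yeon and Anitescu (2025) give sufficient conditions for a rank-constrained alternating iteration to contract.

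*Deflation and continuation.* Zhou and Chen (2025) avoid the curse by raising the rank in stages, as Netrapalli et al. (2014) did for robust PCA. Decreasing thresholds are also an established device (Mazumder et al., 2010; Xiao and Zhang, 2013). In Section 4 we claim only the guarantee for problem (1).

*Scope.* Our lower bounds concern the iterations specified above. They do not apply to Newton or momentum methods.

## A Appendix: Proofs

### A.1 Auxiliary Lemmas

Let $x^{(k)},\hat x\ge0$ be the diagonals of $L^{(k)},\hat L$, and let $h_k=x^{(k)}-\hat x$. Put

$$
\hat G=A+\mathrm P_{\rm diag}(\hat L),\qquad M^{(k)}=(G^{(k)}-\tau I)_-,\qquad \hat M=(\hat G-\tau I)_- .
$$

Since $S_+=S+S_-$ and $G^{(k)},\hat G\succeq A$, iteration (2) satisfies

$$
x_i^{(k+1)}=x_i^{(k)}-\tau+M_{ii}^{(k)},\qquad \hat M_{ii}=\tau,\qquad \|M^{(k)}\|,\ \|\hat M\|\le\|A\|+\tau .
\tag{5}
$$

The first lemma is a global, quantitative counterpart of the Hessian argument of Qi and Sun. It uses the standard expansion in two eigenbases.

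**Lemma 16.** Let $t\ge0$, and let $P$ project onto the eigenvectors of $G^{(k)}-\tau I$ with eigenvalue above $t$. A step of (2) satisfies

$$
\|h_{k+1}\|^2\le\|L^{(k+1)}-\hat L\|_F^2\le\left(1-\frac{\tau-\|\hat M\|\max_iP_{ii}}{t+\|\hat M\|}\right)\|h_k\|^2 .
$$

In particular, taking $t$ large shows that $\|h_k\|$ never increases.

*Proof.* Let $(g_a,u_a)$ and $(\hat g_b,\hat u_b)$ be the eigenpairs of $G^{(k)}-\tau I$ and $\hat G-\tau I$. With $H=\operatorname{diag}(h_k)$,

$$
u_a^\top H\hat u_b=(g_a-\hat g_b)\,u_a^\top\hat u_b,\qquad
u_a^\top(L^{(k+1)}-\hat L)\hat u_b=(g_a^+-\hat g_b^+)\,u_a^\top\hat u_b .
$$

We claim that

$$
(g_a^+-\hat g_b^+)^2\le(g_a-\hat g_b)^2\left(1-\frac{\hat g_b^-\,1\{g_a\le t\}}{t+\|\hat M\|}\right).
$$

If $\hat g_b\ge0$ or $g_a>t$, this holds because the positive part is 1-Lipschitz. If $\hat g_b<0$ and $g_a\le0$, the left side vanishes. In the remaining case, the ratio of the two squares is at most $g_a/(g_a+\hat g_b^-)\le1-\hat g_b^-/(t+\|\hat M\|)$.

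Multiplying by $(u_a^\top\hat u_b)^2$ and summing gives

$$
\|L^{(k+1)}-\hat L\|_F^2\le\|h_k\|^2-\frac{\operatorname{tr}((I-P)H\hat MH)}{t+\|\hat M\|}.
$$

Finally, $\operatorname{tr}(H\hat MH)=\tau\|h_k\|^2$ by (5), and $\operatorname{tr}(PH\hat MH)\le\|\hat M\|\sum_iP_{ii}H_{ii}^2$. ∎

**Lemma 17.** Let $Y$ be diagonal and $M=(A+Y)_-$. If $Y_{ii}\ge0$, then $Y_{ii}^2M_{ii}\le\|A\|^2\|M\|$.

*Proof.* The identity $M(A+Y)=-M^2$ gives

$$
Y_{ii}M_{ii}\le-(MA)_{ii}\le\|A\|\,\|Me_i\|\le\|A\|\sqrt{\|M\|M_{ii}}.\qquad∎
$$

The other two lemmas concern model (3). We absorb the diagonal of $W$ into $D$, so that $\|W\|=\omega$ and

$$
G^{(k)}-L=W+\mathrm P_{\rm diag}(L^{(k)}-L),\qquad \|G^{(0)}-L\|\le\mu\lambda_1+\omega .
\tag{6}
$$

Let $Q=UU^\top$ and $Q^\perp=I-Q$. For any matrix $Y$, let $\phi(Y)$ be the diagonal of $YQ$. Since $|\phi_i(Y)|\le\sqrt\mu\,\|e_i^\top YU\|$,

$$
\|\phi(Y)\|_\infty\le\sqrt\mu\,\|Y\|,\qquad \|\phi(Y)\|\le\sqrt{\mu r}\,\|Y\|.
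\tag{7}
$$

For symmetric $\tilde L$ and $Z=\tilde L-L$, the expansion $Z=ZQ+QZQ^\perp+Q^\perp ZQ^\perp$ gives

$$
Z_{ii}=(Q^\perp\tilde LQ^\perp)_{ii}+\phi_i\big((I+Q^\perp)Z\big).
\tag{8}
$$

**Lemma 18.** Let $S=L+N$ be symmetric. Let $P$ be an orthogonal projector commuting with $S$, such that $PS\succeq0$ and $\|(I-P)S\|\le\|N\|$. Put $Z=PS-L$.

1. We have $\|(I-P)U\|\le2\|N\|/\lambda_r$ and $|Z_{ii}|\le(\|Pe_i\|+2\sqrt\mu)\|N\|$.
2. Suppose also that $\operatorname{rank}P\le r$ and $N=W-\Delta$ with $\Delta\succeq0$ diagonal. Then

$$
\|\mathrm P_{\rm diag}(Z)\|\le4\sqrt\mu\,\|N\|+\omega,\qquad
\|\mathrm P_{\rm diag}(Z)\|_F\le\sqrt r\,(6\sqrt\mu\,\|N\|+\omega).
$$

*Proof.* Both $(I-P)L=(I-P)(S-N)$ and $Z=N-(I-P)S$ have norm at most $2\|N\|$. Since $L=LQ$,

$$
Z_{ii}=(PN)_{ii}-\phi_i((I-P)L).
$$

Together with (7), these facts give item 1.

For item 2, note that $(PN)_{ii}=(PW)_{ii}-P_{ii}\Delta_{ii}\le(PW)_{ii}$. Combining this with (8) and $PS\succeq0$ yields

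$$
\phi_i\big((I+Q^\perp)Z\big)\le Z_{ii}\le(PW)_{ii}-\phi_i((I-P)L).
$$

Apply (7), $\|PW\|\le\omega$ and $\|PW\|_F\le\sqrt r\,\omega$. ∎

**Lemma 19.** Under Assumption 6, let $G$ be symmetric with $\|G-L\|\le n$, and let $\tilde L=(G-\sigma I)_+$ with $0<\sigma\le n$. Then

$$
\|\tilde L-L\|\le2n,\qquad \|\mathrm P_{\rm diag}(\tilde L-L)\|\le\frac{n^2}{4\sigma}+\frac n4 .
$$

If $\sigma=n$, then also $\operatorname{rank}\tilde L\le r$.

*Proof.* The eigenvalues of $G-\tilde L$ lie in $[-n,\sigma]$, which gives the first bound. Next, $(t-\sigma)_+\le t^2/(4\sigma)$ and $\|GQ^\perp\|\le n$, so the first term of (8) lies in $[0,n^2/(4\sigma)]$. The second has modulus at most $4\sqrt\mu\,n\le n/4$. The rank bound follows from Weyl's inequality. ∎

### A.2 Section 2

#### A.2.1 Proof of Theorem 3

Write $w=\|A\|=K\tau$. We bound the imputed diagonal in two ways.

By (5), $\|M^{(k)}\|\le2w$. If $x_i^{(k)}\ge\tau+w\sqrt{2K}$, Lemma 17 gives $M_{ii}^{(k)}\le\tau$, so this coordinate does not increase. Otherwise $x_i^{(k+1)}\le w\sqrt{2K}+2w$. By induction, $x_i^{(k)}\le4w\sqrt K$.

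For the second bound, take the $(i,i)$ entry of $\hat M(\hat G-\tau I)=-\hat M^2$. Using $(\hat M^2)_{ii}\ge\tau^2$ and Cauchy–Schwarz,

$$
\tau\hat x_i\le-(\hat MA)_{ii}\le\sqrt{\tau\,(A\hat MA)_{ii}} .
$$

Since $\operatorname{tr}\hat M=p\tau$, summing squares gives $\|\hat x\|\le w\sqrt p$. By Lemma 16, $\|x^{(k)}\|\le2\|\hat x\|\le2w\sqrt p$.

Hence no eigenvalue of $G^{(k)}-\tau I$ exceeds $t=4w\sqrt{\min(K,p)}+w-\tau$, and $t+\|\hat M\|\le6\tau T$. Lemma 16 with $P=0$ gives

$$
\|h_{k+1}\|\le\|L^{(k+1)}-\hat L\|_F\le e^{-1/(12T)}\|h_k\|.
\tag{9}
$$

As $\|h_0\|\le\|\hat L\|_F$, the theorem follows. ∎

#### A.2.2 Proof of Theorem 4

*The input.* The iteration is homogeneous in $(A,\tau)$, so we work with $\tau=1$ and $\|A\|=K$. The correlation matrix in the statement is then $I+A/(2K)$, with penalty $1/(2K)$.

Let $m=\min(p-1,\lfloor K/2\rfloor)$, so that $m\ge2$ and $m\ge\min(K,p)/3$. We use coordinates $0,\dots,m$. Any remaining rows of $A$ are zero, and they stay zero in (2). Set

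$$
A_{0j}=-(\ell+1),\qquad A_{ij}=-1\qquad(1\le i,j\le m,\ i\ne j).
$$

At $\ell=0$ the norm is $m\le K/2$, so some $\ell>0$ gives $\|A\|=K$. The triangle inequality gives $K\le m+\ell\sqrt m$. Therefore

$$
\ell\sqrt m\ge K/2,\qquad \beta:=(\ell+1)\sqrt m\ge(K+1)/2 .
$$

The solution is

$$
\hat L=\ell\sum_{j=1}^m(e_0-e_j)(e_0-e_j)^\top .
$$

Indeed, $A+\mathrm P_{\rm diag}(\hat L)-I=\hat L-\mathbf 1\mathbf 1^\top$ and $\hat L\mathbf 1=0$, so this matrix is a fixed point. Its diagonal is $(\ell m,\ell,\dots,\ell)$, and $\|\hat L\|_F=\ell\sqrt{m(m+3)}$.

*Reduction to two variables.* By symmetry, $x^{(k)}=(a_k,b_k,\dots,b_k)$. Let $v=m^{-1/2}\sum_{j=1}^me_j$. On the span of $e_0$ and $v$, the matrix $G^{(k)}-I$ acts as

$$
C_k=\begin{pmatrix}a_k-1&-\beta\\-\beta&b_k-m\end{pmatrix}.
$$

On the orthogonal complement it acts as $b_k\ge0$. The larger eigenvalue of $C_k$ is at least $\beta-(m+1)/2>0$. The smaller has eigenvector $(\xi_k,1)$, where $\xi_k>0$ is determined by

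$$
d_k:=a_k-b_k+m-1=\beta(\xi_k^{-1}-\xi_k).
$$

Let $\nu_k$ be the negative part of that eigenvalue. By (5), $0\le\nu_k\le K+1\le2\beta$, and

$$
a_{k+1}=a_k-1+\frac{\nu_k\xi_k^2}{1+\xi_k^2},\qquad
b_{k+1}=b_k-1+\frac{\nu_k}{m(1+\xi_k^2)}.
\tag{10}
$$

At the solution, $\hat d=(\ell+1)(m-1)$ and $\hat\xi=m^{-1/2}$. Define

$$
\delta_k=\hat d-d_k=\beta(\xi_k-\hat\xi)\,\frac{1+\xi_k\hat\xi}{\xi_k\hat\xi},
\qquad \delta_0=\ell(m-1).
$$

Subtracting the equations in (10) gives the exact recursion

$$
\delta_{k+1}=(1-\theta_k)\delta_k,\qquad
\theta_k=\frac{\nu_k\hat\xi}{\beta}\cdot\frac{\xi_k}{1+\xi_k^2}\cdot\frac{\xi_k+\hat\xi}{1+\xi_k\hat\xi}.
$$

If $0<\delta_k\le\delta_0$, then $\hat\xi<\xi_k<1$. The three factors of $\theta_k$ are then at most $2\hat\xi$, $1/2$ and $1$, so $0\le\theta_k\le1/\sqrt2$. By induction, $\delta_k$ is positive and nonincreasing, and $1-\theta_k\ge e^{-2\theta_k}$ for every $k$.

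*Part (a).* Let $k_0$ be the first index with $\delta_{k_0}\le\delta_0/2$. Then $\delta_{k_0}\ge(1-1/\sqrt2)\delta_0/2\ge\delta_0/7$. For $j\ge k_0$ we have $d_j\ge\hat d/2$, and so

$$
\xi_j^{-1}=\frac{d_j}\beta+\xi_j\ge\frac{\hat\xi^{-1}-\hat\xi}{2}+\hat\xi\ge\frac1{2\hat\xi},
\qquad
\theta_j\le\frac{6\nu_j}{\beta m^{3/2}}.
$$

The trace controls the sum of the $\nu_j$. By (10) and $\|x^{(k)}\|\le2\|\hat x\|=2\ell\sqrt{m(m+1)}$,

$$
\sum_{j<k}\nu_j=(m+1)k+\operatorname{tr}L^{(k)}\le(m+1)(k+2\beta).
$$

Using $m+1\le3m/2$ and $\beta\ge K/2$, we obtain

$$
2\sum_{k_0\le j<k}\theta_j\le\frac{18}{\sqrt m}\Big(\frac k\beta+2\Big)\le\frac{36(k+K)}{K\sqrt m}\le\frac{63(k+K)}T .
$$

Thus $\delta_k\ge\frac17\delta_0e^{-63(k+K)/T}$, which also holds trivially for $k<k_0$. Since $\delta_k=(\ell m-a_k)-(\ell-b_k)$, Cauchy–Schwarz gives

$$
\|h_k\|\ge\frac{\delta_k}{\sqrt{1+1/m}}
=\frac{\delta_k}{\delta_0}\cdot\frac{(m-1)\|\hat L\|_F}{\sqrt{(m+1)(m+3)}}
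\ge\frac1{28}e^{-63(k+K)/T}\|\hat L\|_F .
\tag{11}
$$

This proves (a).

*Part (b).* Put $a=L^{(k)}_{00}$ and $q=((G^{(k)})_-)_{00}$. Since $G^{(k)}\succeq A$, we have $q\le\|(G^{(k)})_-\|\le K$. Lemma 17 gives $a^2q\le K^3$, and hence also $aq^2\le K^3$. Therefore

$$
(L_{00}^{(k+1)})^3\le(a+q)^3\le a^3+7K^3 ,
$$

so $L_{00}^{(k)}\le K(7k)^{1/3}$. In the stated range, $k\le m^{3/2}/448$, which gives $L_{00}^{(k)}\le K\sqrt m/4\le\ell m/2$. The error in this entry is at least $\ell m/2\ge\|\hat L\|_F/4$. ∎

### A.3 Section 3

#### A.3.1 Proof of Proposition 7

Define $J,J',v,z$ as in Section 1.1. Take $y=2e_0+\mathbf 1_J$ and $L=yy^\top+\lambda zz^\top/m$, where $\lambda=(m+4)/\kappa\le1$. This matrix has the stated parameters.

Suppose the diagonal of $G^{(k)}$ is $1-b$ on $J$ and zero elsewhere, with $0\le b\le1$. This holds at $k=0$. On the span of $e_0$ and $v$, the characteristic polynomial of $G^{(k)}$ is $t^2-(m-b)t-4m$. It is negative at $t=\pm1$, so both roots have modulus above $1$.

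The remaining eigenvalues are $-b$, $\lambda(1-1/m)$ and $-\lambda/m$, all of modulus at most $1$. HeteroPCA therefore retains exactly this plane, and the next diagonal has the same form with $b/m$ in place of $b$. The plane is orthogonal to the factor $z$. ∎

#### A.3.2 Proof of Theorem 8

Let $n_k=\|G^{(k)}-L\|$. A step of HeteroPCA+ is $L^{(k+1)}=PG^{(k)}$, where $P$ retains those of the $r$ largest eigenvalues that are positive. By Weyl's inequality, every discarded eigenvalue has modulus at most $n_k$. Thus Lemma 18 applies.

At $k=0$, item 2 of that lemma with $\Delta=\mathrm P_{\rm diag}(L)$, together with (6), gives

$$
n_1\le2\omega+4\sqrt\mu(\mu\lambda_1+\omega)\le4\mu^{3/2}\lambda_1+3\omega\le\lambda_r/8 .
$$

Suppose $n_k\le\lambda_r/8$. Then $P$ has rank $r$, and item 1 gives

$$
\|\sin\Theta(U^{(k)},U)\|=\|P-Q\|\le2n_k/\lambda_r\le1/4 .
$$

Hence $\|Pe_i\|\le\sqrt\mu+1/4$, and item 1 also gives

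$$
n_{k+1}\le\omega+(3\sqrt\mu+1/4)n_k\le\omega+n_k/2\le\lambda_r/8 .
$$

By induction, $n_k\le2\omega+2^{-k}\lambda_r/4$ for all $k\ge1$, which proves the theorem. ∎

#### A.3.3 Proof of Theorem 10 and Corollary 11

Since $\mu\le2/m$, the hypotheses imply $\lambda\le\sqrt m/10$ and $\sum_{j<k}\tau_j\le\sqrt m/5$.

We show inductively that $G^{(k)}-L$ is diagonal, with values $a_k$, $-b_k$, $-c_k$ on $\{0\}$, $J$, $J'$, and that

$$
a_k\ge\frac{9\sqrt m}{20}-\sum_{j<k}\tau_j\ge\frac{\sqrt m}4,\qquad 0\le b_k\le3,\qquad c_k\ge0
\tag{12}
$$

for every $k\ge1$ in the stated range. Initially $(a_0,b_0,c_0)=(-1,m,\lambda/m)$.

*The spectrum.* A matrix of this form leaves $V=\operatorname{span}(e_0,v,s)$ invariant. It has eigenvalue $m(m-1)-b_k$ on $s$, and on the span of $e_0$ and $v$ it acts as

$$
C_k=\begin{pmatrix}1+a_k&\sqrt m\\ \sqrt m&m-b_k\end{pmatrix}.
$$

On $V^\perp$ its eigenvalues are $\lambda-c_k$ (on $z$), $-b_k$ and $-c_k$.

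At $k=0$ there are exactly three positive eigenvalues: $m(m-2)$, $\sqrt m$ and $\lambda(1-1/m)$. When (12) holds,

$$
C_k+3I\succeq\begin{pmatrix}1+\sqrt m/4&\sqrt m\\ \sqrt m&m\end{pmatrix}.
$$

The right side has determinant $m^{3/2}/4$ and trace at most $5m/4$. Hence

$$
\lambda_{\min}(C_k)\ge\sqrt m/5-3>\sqrt m/10\ge\lambda .
$$

So (12) forces $U^{(k)}$ to span $V$. Since $V\perp z$, the $\sin\Theta$ error is $1$.

*The induction.* Let $k=0$, or assume (12) at $k$. In both cases the third eigenvalue of $G^{(k)}$ exceeds the fourth. Moreover, every positive eigenvalue on $V$ is among the three largest, and no eigenvalue on $V$ is below $-b_k$. By Definition 9, the residual $R=G^{(k)}-L^{(k+1)}$ satisfies

$$
-b_kI\preceq R\preceq\tau_kI\quad\text{on }V,\qquad R=-b_kI\quad\text{on }\mathbb R^J\cap V^\perp .
$$

The spectral decomposition above shows that the new diagonal is constant on each group. The projector onto $V$ has diagonal entries $2/m$ on $J$. For $j\in J$, therefore,

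$$
0\le b_{k+1}=b_k+R_{jj}\le2(b_k+\tau_k)/m\le3 .
$$

On $J'$ we get $c_{k+1}=(\lambda-f_k(\lambda-c_k))/m\ge0$. Since $e_0\in V$, we have $a_{k+1}=a_k-R_{00}\ge a_k-\tau_k$. At the first step we use instead the exact value

$$
a_1=\tfrac12f_0(\sqrt m)-1\ge\tfrac12\sqrt m-1-\tau_0>\tfrac9{20}\sqrt m-\tau_0 .
$$

This proves (12) and the theorem. The corollary follows by taking $\tau_j=0$ for steps of HeteroPCA+ and $\tau_j=\tau$ for steps of (2). ∎

#### A.3.4 Proof of Theorem 13

*The minimizer.* Following a device of Li and Shkolnik, start an auxiliary run of (2) at the true $L$. By (6) and Lemma 19 with $n=\sigma=\tau$, this run has $\|G^{(k)}-L\|\le\tau/2+\omega\le\tau$ for every $k$. Passing to the limit and using Lemma 19 again,

$$
\|\hat G-L\|\le\tau,\qquad\|\hat M\|\le2\tau,\qquad\|\hat L-L\|\le2\tau,\qquad\operatorname{rank}\hat L\le r .
\tag{13}
$$

For $P=\hat U\hat U^\top$, Weyl's inequality gives $\|(I-P)\hat G\|\le\tau$. Thus $\|(I-P)L\|\le2\tau$, which is the $\sin\Theta$ bound.

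*One step.* Let $n\ge\max(\tau,\|G^{(k)}-L\|)$, and apply Lemma 16 with $t=3n-\tau$. Its projector $P$ selects the eigenvalues of $G^{(k)}$ above $3n$. Since $\|G^{(k)}Q^\perp\|\le n$, we have $\|PQ^\perp\|\le1/3$, and so $P_{ii}\le(\sqrt\mu+1/3)^2\le1/4$. Also $t+\|\hat M\|\le4n$. The squared contraction factor is therefore at most $1-\tau/(8n)$, and

$$
\|h_{k+1}\|\le\|L^{(k+1)}-\hat L\|_F\le\Big(1-\frac\tau{16n}\Big)\|h_k\|.
\tag{14}
$$

By (13), we may take $n=\tau+\|h_k\|$. The error then falls by at least $\tau/32$ per step while it exceeds $\tau$, and by a factor $31/32$ per step afterwards.

*The first step.* Apply Lemma 18 to $S=G^{(0)}-\tau I$ and its positive spectral projector. Here $\Delta=\mathrm P_{\rm diag}(L)+\tau I$ and $\|N\|\le\mu\lambda_1+3\tau/2$. The projector has rank at most $r$ because $S\preceq L$. Item 2 and (13) give

$$
\|h_1\|\le\sqrt r\Big(6\mu^{3/2}\lambda_1+\tfrac{17}{16}\tau\Big)+2\sqrt{2r}\,\tau\le\sqrt r\,(6\mu^{3/2}\lambda_1+4\tau).
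$$

Thus $4+32\|h_1\|/\tau+32\log(1/\varepsilon)$ steps suffice.

Finally, for the claim following the theorem, (12) and (13) give $L^{(k)}_{00}-\hat L_{00}\ge\sqrt m/4-2\tau>\tau$, because $\tau\le\sqrt m/160$. ∎

### A.4 Section 4

#### A.4.1 Proof of Theorem 14

Put $n_k=\tau+2^{-k}\|A\|$. Since $\|A\|\ge(1-\mu)\lambda_1-\omega\ge\mu\lambda_1-\omega$, equation (6) gives $\|G^{(0)}-L\|\le\|A\|+2\omega\le n_0$. For $k<k_1$, Lemma 19 with $n=\sigma=n_k$ gives inductively

$$
\|G^{(k+1)}-L\|\le n_k/2+\omega\le n_{k+1}.
$$

As $n_{k_1-1}\le3\tau$, it also gives $\operatorname{rank}L^{(k_1)}\le r$ and $\|L^{(k_1)}-L\|\le6\tau$. With (13),

$$
\|L^{(k_1)}-\hat L\|_F\le8\sqrt{2r}\,\tau\le12\sqrt r\,\tau .
$$

The bound $\|G^{(k)}-L\|\le2\tau$ holds at $k=k_1$. Lemma 19 with $n=2\tau$ and $\sigma=\tau$ preserves it, since $\tau+\tau/2+\omega\le2\tau$. Hence (14) applies with $n=2\tau$ at every later step. ∎

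### A.5 Section 5

#### A.5.1 Proof of Corollary 15

Take $A=I-\Gamma$ and $\tau=1$. By (5) and induction, $R_{k+1}=I-G^{(k)}$ and $X_{k+1}=M^{(k)}$.

The matrix $\hat M$ is a correlation matrix, and $\hat M-\Gamma=\hat L-\mathrm P_{\rm diag}(\hat L)$. For any correlation matrix $X$,

$$
\langle\hat M-\Gamma,\,X-\hat M\rangle=\langle\hat L,X\rangle\ge0 ,
$$

so $\hat X=\hat M$.

The map $S\mapsto S_-$ is nonexpansive in the Frobenius norm, and the diagonal of $M^{(k)}-\hat M$ is $h_{k+1}-h_k$. With (9), this gives

$$
\big(1-e^{-1/(12T)}\big)\|h_k\|\le\|X_{k+1}-\hat X\|_F\le\|h_k\|.
$$

The upper bound follows from (9) and $\|h_0\|\le K\sqrt p$. The lower bound follows from (11). ∎
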